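# Long-horizon economic MPC is near-optimal for a snake robot model with large inertia or quickly braking joints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the economic model predictive control (MPC) scheme that Nonhoff et al. proposed for a simplified snake robot model. The scheme maximizes the predicted forward velocity under joint limits, with no gait pattern, terminal conditions or discount. We compare its closed loop with the fastest of all admissible motions and show that the relative loss in average velocity is $O(\min\{\alpha^{1/2},\beta^{1/4}\}+T^{-1/2})$. Here $\alpha$ is the ratio of stroke time to friction time, $\beta$ is the ratio of braking time to stroke time, and $T$ is the horizon in friction times. We assume contracting velocity dynamics, bounded $\alpha$ and $\beta$, a horizon long enough to reposition the joints, and globally solved optimization problems. The bound is uniform in the number of links and the sampling time. The rate $\alpha^{1/2}$ comes from a theorem for a class of two-time-scale systems, which needs no dissipativity or turnpike assumption, and this exponent is sharp in that class. We also give an explicit storage function for the averaged snake dynamics.

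## I. Introduction

Snake robots are usually made to track a prescribed gait. For lateral undulation, the resulting speed is known from averaging theory [2]. Nonhoff, Köhler, Kohl, Pettersen and Allgöwer [1] instead let an economic MPC scheme choose the motion; see also [3]. They proved recursive feasibility and observed in simulations that the scheme outruns lateral undulation. The question remains how close it comes to the fastest possible motion.

The performance result in [1] does not answer this question. It concerns a benchmark velocity $\tilde v_t>0$ and assumes that the set $\{v_t\ge\tilde v_t\}$ is invariant in closed loop. As stated, this assumption cannot hold: a straight robot with $v_t=\tilde v_t$ slows down in the next step under every input. The usual alternative, dissipativity, was considered out of reach in [1].

General theory does not answer it either. MPC without terminal conditions is near-optimal under steady-state dissipativity and controllability assumptions [4], but a robot with resting joints produces no thrust. When optimal operation is periodic, the scheme can fail for arbitrarily long horizons [5]. Known remedies change the controller, by multi-step feedback [5], discounting [6], [7] or terminal conditions [8], and their analyses use strict dissipativity with respect to a periodic orbit. Policy-guided terminal conditions [9] give guarantees relative to a given policy.

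This paper proves three results about the unchanged scheme, assuming that its optimization problems are solved globally.

1. If the velocity dynamics contract and the time-scale ratios are bounded, the snake's closed loop is near-optimal for long horizons whenever the body is slow compared with a joint stroke, or the joints brake quickly compared with a stroke (Theorem 13). The first case also covers the energy penalty used in [1].
2. The first case extends to controllable constrained subsystems that drive a slow contracting one (Theorem 9). The loss is of the order of the square root of the time-scale ratio, plus a horizon term and the cost of prolonging a plan by one step. The square root is sharp in this class (Proposition 16).
3. The averaged snake dynamics are dissipative with an explicit storage function, strictly so in the forward velocity. For a slow body and a long horizon, the closed-loop velocity is therefore close to the optimal one in mean square (Theorem 15).

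The proofs never identify an optimal gait. A telescoping argument as in [4] reduces the problem to the velocity at the *end* of an optimal plan. We bound this velocity by comparing the plan with a longer and a shorter version of itself. Rescaling minimizers in time is familiar from weak KAM theory [10], [11], but a plan that saturates its rate limits cannot be run faster. We overcome this by splicing in the first case, and by rescaling each stroke about a joint limit in the second. Replacing fast controlled motion by its averages is an idea from singularly perturbed control [12].

Sections II and III give the model and the scheme. Section IV contains the analysis, Section V the sharpness example, and Section VI the conclusion.

*Notation:* $|\cdot|$ is the Euclidean or induced norm, and $e_1=(1,0)^T$. For $\zeta\in\mathbb R^n$, $\|\zeta\|=\frac1n\sum_i|\zeta_i|$. For a sequence $(r_k)$, $\mathrm{Av}[r]=\liminf_{N\to\infty}\frac1N\sum_{k<N}r_k$. The positive constant $C$ may change from line to line, and $O(y)$ denotes a term of modulus at most $Cy$.

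## II. Problem Setup

We use the model of [1], [2] with $N_l\ge3$ links of mass $m$ and length $l$, and $n=N_l-1$ joints. The friction coefficients satisfy $c_n>c_t>0$, and $c_p=(c_n-c_t)/(2l)$. With sampling time $T_s$,

$$
\begin{aligned}
\phi^+&=\phi+T_sv_\phi,\qquad v_\phi^+=v_\phi+T_su,\\
v_t^+&=v_t+\tfrac{T_s}{m}\Big(-c_tv_t+\tfrac{2c_p}{N_l}v_n\textstyle\sum_i\phi_i-\tfrac{c_p}{N_l}\phi^TMv_\phi\Big),\\
v_n^+&=v_n+\tfrac{T_s}{m}\Big(-c_nv_n+\tfrac{2c_p}{N_l}v_t\textstyle\sum_i\phi_i\Big).
\end{aligned}
$$

The constraints are $|\phi_i|\le\phi_{\max}$, $|v_{\phi,i}|\le v_{\phi,\max}$ and $|u_i|\le u_{\max}$. The position and rotation states affect neither these equations nor the objective, so we omit them. The matrix $M$ is $A\bar D$ in [1]. Since $\bar D_{kj}=1_{k\le j}-j/N_l$,

$$
M_{ij}=1+\operatorname{sgn}(j-i)-2j/N_l,\qquad M_{N_l-i,N_l-j}=-M_{ij}.\tag{1}
$$

As in [1], a joint needs at most $b=\lceil v_{\phi,\max}/(T_su_{\max})\rceil$ steps to stop. The model has three time scales: the braking time $bT_s$, the stroke time $\phi_{\max}/v_{\phi,\max}$, and the friction time $m/c_t$. Define

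$$
h=\frac{T_sc_t}{m},\quad \Delta=\frac{T_sv_{\phi,\max}}{\phi_{\max}},\quad \alpha=\frac h\Delta,\quad\beta=b\Delta,\quad \kappa=\frac{c_n}{c_t},\quad \bar s=\frac{2c_pn\phi_{\max}}{N_lc_t}.
$$

From now on, $\phi$, $w:=v_\phi$ and $u$ are measured in units of their bounds, and $v=(v_t,v_n)^T$ in units of $\bar v=\bar s\,n\,v_{\phi,\max}$. With $\nu=T_su_{\max}/v_{\phi,\max}\ge1/b$, the model becomes

$$
\phi^+=\phi+\Delta w,\quad w^+=w+\nu u,\quad v^+=v+h\big(-K(s(\phi))v+F(\phi,w)e_1\big),\tag{2}
$$

where $\phi,w,u\in[-1,1]^n$ and

$$
K(s)=\begin{bmatrix}1&-s\\-s&\kappa\end{bmatrix},\qquad s(\phi)=\frac{\bar s}{n}\sum_i\phi_i,\qquad F(\phi,w)=-\frac{\phi^TMw}{2n^2}.
$$

The estimates $|s(\phi)|\le\bar s\|\phi\|$ and $|F(\phi,w)|\le\|\phi\|\,\|w\|$ make all our constants independent of $n$.

*Assumption 1:* $\bar s^2<\kappa$ and $h(1+\kappa)\le1$.

This is assumed in all statements about the snake. It holds for the parameters of [1], where $\bar s\approx0.66$, $\kappa=3$ and $h=0.05$. The first inequality is essentially necessary. If $\bar s^2>\kappa$, holding all joints at their upper limit lets $v_t$ grow exponentially, so no finite optimal velocity exists.

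## III. Economic MPC Scheme

We formulate the scheme for systems with state $x=(z,v)$ and dynamics

$$
z^+=f(z,u),\qquad v^+=v+h\,g(v,z),\qquad z\in\mathbb Z,\ u\in\mathbb U,\ 0<h\le1.\tag{3}
$$

A trajectory is *admissible* if it satisfies the constraints. The stage reward is $r=\ell(v)-E(u)$.

*Problem 1:* Given $x_0=x$ and a horizon $N$, maximize

$$
J=\sum_{k=0}^{N}\ell(v_k)-\sum_{k=0}^{N-1}E(u_k)
$$

over all admissible $N$-step trajectories.

We write $V_N(x)$ for the optimal value and call a global maximizer an *optimal plan*. At each time, the controller applies the first input of an arbitrary optimal plan with horizon $N_p$.

For the snake, $z=(\phi,w)$, $\ell(v)=v_t$ and $E(u)=\bar\gamma|u|^2/n$. This is the scheme of [1] with energy weight $\gamma\ge0$, where $\bar\gamma=\gamma nu_{\max}^2/\bar v$.

*Assumption 2:* The sets $\mathbb Z,\mathbb U$ are compact, and $f,g,E$ are continuous. There are $\mu,B,R>0$ such that $0\le E\le B$ and the following holds for all $z\in\mathbb Z$ on the ball $|v|\le R$. The functions $\ell$ and $g(\cdot,z)$ are $C^2$, they and their first two derivatives are bounded by $B$, and

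$$
|I+h\,\partial_vg(v,z)|\le1-\mu h,\qquad |g(0,z)|\le\mu R.
$$

The ball is then invariant, and we consider only velocities in it.

Call $z$ a *departure state* if it is the first point of some admissible $\tau$-step trajectory, and an *arrival state* if it is the last point of one.

*Assumption 3:* There is an integer $\tau\ge1$ such that every departure state can be joined to every arrival state by an admissible $\tau$-step trajectory. At least one state is of both kinds.

This controllability condition is a version of Bowen's specification property [13]. Our benchmark is

$$
r^*=\sup\ \limsup_{N\to\infty}\frac1N\sum_{k<N}r_k,
$$

where the supremum is over all infinite admissible trajectories, periodic or not.

In statements about (3), constants depend only on $\mu,B,R$. For the snake, we fix $\Gamma$ with $\alpha,\beta,\bar\gamma\le\Gamma$, and constants depend only on $\kappa,\bar s,\Gamma$.

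## IV. Analysis of the Closed Loop

### A. Recursive feasibility

Under Assumption 3, every departure state has an infinite admissible continuation: go to a state of both kinds and return to it repeatedly. If $N_p>\tau$, the second state of a plan is a departure state. Hence the scheme is recursively feasible.

For the snake we use two manoeuvres of a single joint. The first refines the braking argument of [1].

**Braking.** Suppose the joint has an admissible $j$-step trajectory with inputs $u_k$, and $|w_0|\le j\nu a$ with $0<a\le1$. Then it can be stopped admissibly within $j$ steps by inputs with $|u_k'|\le\max\{|u_k|,a\}$. Indeed, for $w_0\ge0$ put

$$
w'_{k+1}=\max\{0,\ w'_k+\nu\min\{u_k,-a\}\}.
$$

While $w'_k>0$ we have $w'_k\le w_k$. Hence $\phi_0\le\phi'_k\le\phi_k$ up to the stop. The case $w_0<0$ is symmetric. The choice $j=b$, $a=1$ is available at every departure state.

**Transfer.** A resting joint can be moved a distance $d$ to another rest position in $2j$ steps, by $j$ steps of constant acceleration and $j$ steps of constant deceleration. The inputs have modulus $d/(j^2\nu\Delta)$ and the peak speed is $d/(j\Delta)$. This is admissible if $j\ge b$ and $d\le j\Delta$.

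*Lemma 4:* The snake satisfies Assumptions 2 and 3 with

$$
\mu=\frac{\kappa-\bar s^2}{1+\kappa},\qquad R=\frac2\mu,\qquad \tau=6n_0+1,\qquad n_0=\max\{b,\lceil1/\Delta\rceil\}.
$$

Moreover, $n_0\Delta\le1+\Gamma$ and $\alpha\le h\tau\le7(1+\Gamma)\alpha$.

*Proof:* The trace and determinant of the symmetric matrix $K$ show that its eigenvalues lie in $[\mu,1+\kappa]$. With $|F|\le1$, this gives Assumption 2. The last two estimates follow from $\Delta\le\beta\le\Gamma$.

Braking and a transfer take any departure state to $z=0$ in $3n_0$ steps. Now let $z_0,\dots,z_\tau$ be admissible. Its reversal $(\phi_{\tau-k},-w_{\tau-k-1})$, $0\le k<\tau$, is admissible too. Steer the first point of the reversal to $0$ in $3n_0$ steps, rest for one step, and reverse again. The result leads from $0$ to $z_{\tau-1}$ in $3n_0$ steps, and one more step reaches $z_\tau$. ∎

Since $|v^+|\le(1-\mu h)|v|+h$, every snake trajectory enters the ball $|v|\le R$. The restriction on initial velocities is therefore immaterial for averages.

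We also need the cost of prolonging a plan by one step. For $N\ge\tau$, let $\omega_N\ge0$ be the smallest number such that every admissible $N$-step trajectory satisfies

$$
V_{N+1}(x_0)\ge J+\ell(v_N)-\omega_N.\tag{4}
$$

If $\mathbb Z$ is control invariant and $E=0$, then $\omega_N\le B^2h$. The snake's constraint set is not control invariant.

*Lemma 5:* For the snake and $N\ge\tau$, we have $\omega_N\le C(\alpha^{1/2}+(hN)^{-1/2})$. If $\gamma=0$, then $\omega_N\le C\alpha\beta$.

*Proof:* Suppose a second admissible trajectory agrees with the given one up to time $N-4j$, and ends at rest with all joint distances at most $1-d$ in modulus. Take the convex combination of the two input sequences, with weight $\lambda=\Delta/(\Delta+d)$ on the second, and append $u=0$. The result is admissible because

$$
(1-\lambda)(1+\Delta)+\lambda(1-d)=1.
$$

Only the last $4j$ velocities $v_k$ of the given trajectory change, each by $O(\lambda hj)$. Since $E$ is convex, the loss in (4) is at most

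$$
Ch+C\lambda hj^2+\lambda\mathcal E,\tag{5}
$$

where $\mathcal E\ge0$ bounds the additional energy cost of the second trajectory.

First take $j=b$ and $d=\min\{1,\beta\}$, using braking and a transfer. Then $\lambda\le C/b$ and $\mathcal E\le4b\bar\gamma$, so $\omega_N\le C(\alpha\beta+\bar\gamma)$. This proves the second claim and shows that $\omega_N\le C$.

For the first claim we may therefore assume $\alpha\le1$. Put $j=\lceil2n_0\alpha^{-1/4}\rceil$. Since $hj\le C$, we may also assume $N\ge4j$. Consider one joint at the times $N-4j\le k<N-3j$.

- If $w_kw_{k+1}\le0$ for some such $k$, the joint can be stopped at time $k+1$ by reducing $|u_k|$.
- Otherwise it moves monotonically, so $|w_k|\le2/(j\Delta)$ for some such $k$. Brake from there with $a=2/(j^2\nu\Delta)\le\alpha^{1/2}$.

In both cases the joint rests at time $N-2j$. A transfer with inputs of modulus at most $a/2$ takes it to $0$. Thus $d=1$, $\lambda\le\Delta$ and $\mathcal E\le2\bar\gamma ja^2$. Since $\Delta j\le C\alpha^{-1/4}$, the loss (5) is $O(\alpha^{1/2})$. ∎

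### B. Performance guarantees for two-time-scale systems

Let Assumptions 2 and 3 hold, and put $\epsilon=h\tau$.

*Lemma 6:* If $z$ is a departure state, then $|V_N(z,v)-Nr^*|\le C(\tau+1/h)$ for all $N$.

*Proof:* We may assume $N>2\tau$. By contraction, changing the initial velocity while keeping $z_k$ and $u_k$ changes the total reward by $O(1/h)$.

Take an optimal plan and join $z_{N-\tau}$ back to $z_\tau$. This gives a loop of $N-\tau$ steps that earns at least $V_N-C(\tau+1/h)$ on every lap. Its average reward is at most $r^*$, which gives the upper bound.

For the lower bound, take a nearly optimal infinite trajectory and cut it after time $\tau$ into pieces of $N$ steps. This yields a piece with reward at least $Nr^*-1$ that starts at an arrival state. Join $z$ to its start and follow it for $N-\tau$ steps. ∎

*Lemma 7:* Let $N=N_p-1\ge\tau$. If every optimal $N$-step plan satisfies $\ell(v_N)\ge r^*-\eta$, then every initially feasible closed loop satisfies $\mathrm{Av}[r]\ge r^*-\eta-\omega_N$.

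*Proof:* Along the closed loop, dynamic programming and (4) give

$$
r_k=V_{N+1}(x_k)-V_N(x_{k+1})\ge V_{N+1}(x_k)-V_{N+1}(x_{k+1})+r^*-\eta-\omega_N .
$$

Sum over $k$ and use that $V_{N+1}$ is bounded. ∎

The next lemma rests on two comparisons. Repeating a block of an optimal plan displaces the end of the plan, so no block is worth much more than the end. Deleting many blocks shows that the average block is worth about $r^*$ per step.

*Lemma 8:* Every optimal plan with $N\ge\tau$ steps satisfies

$$
\ell(v_N)\ge r^*-C\big(\epsilon^{1/2}+(hN)^{-1/2}\big).
$$

*Proof:* Put $T=hN$ and $\delta_0=\epsilon^{1/2}+T^{-1/2}$. Since $\ell$ and $r^*$ are bounded, we may assume $\delta_0\le1/4$. Define

$$
L=\lceil\delta_0/h\rceil,\quad\delta=hL,\quad P=\lceil1/h\rceil+L,\quad q=\lfloor N/P\rfloor-1 .
$$

Then $\delta_0\le\delta\le2\delta_0$, $\epsilon\le\delta^2$ and $T/4\le q\le T$. For $i\in\mathcal I=\{P,2P,\dots,qP\}$, both $i$ and $i+L$ lie in $[\tau,N-\tau]$. Hence $z_i$ and $z_{i+L}$ can be joined in either direction.

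*Sensitivity.* Define $p_{N+1}=0$ and

$$
p_k=h\nabla\ell(v_k)+\big(I+h\,\partial_vg(v_k,z_k)\big)^Tp_{k+1}.
$$

Then $|p_k|\le C$ and $|p_{k+1}-p_k|\le Ch$. Suppose a trajectory copies $z_k$ and $u_k$ over a range of indices, but has velocity $v_k+\xi_k$. On that range, $|\xi_{k+1}|\le(1-\mu h)|\xi_k|$, and Taylor's formula gives

$$
h\big(\ell(v_k+\xi_k)-\ell(v_k)\big)=p_k^T\xi_k-p_{k+1}^T\xi_{k+1}+O(h|\xi_k|^2).\tag{6}
$$

For $i\in\mathcal I$ set

$$
G_i=h\sum_{k=i}^{i+L-1}r_k+p_i^T(v_{i+L}-v_i).
$$

*Repeating one block.* Follow the plan up to $z_{i+L}$, join this state to $z_i$, and copy the plan from $i$ to $N$. The copy starts with $\xi_i=v_{i+L}-v_i+O(\epsilon)=O(\delta)$. Summing (6) shows that the value $J'$ of this trajectory satisfies

$$
hJ'=hJ+G_i+O(\delta^2).
$$

Now remove its last $L+\tau$ steps. The removed velocities are within $C\delta$ of $v_N$, and $E\ge0$. So $hJ'$ decreases by at most $\delta\ell(v_N)+C\delta^2$. What remains is an admissible $N$-step trajectory from $x_0$, and optimality gives

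$$
G_i\le\delta\,\ell(v_N)+C\delta^2.\tag{7}
$$

*Deleting all blocks.* Follow the plan, but at every $i\in\mathcal I$ join $z_i$ directly to $z_{i+L}$. At such a jump,

$$
\xi_{i+L}=\xi_i-(v_{i+L}-v_i)+O(\epsilon).
$$

Between jumps, $\xi$ contracts by a factor of at most $e^{-\mu}$. Hence $|\xi_k|\le C\delta$ throughout. Sum (6) over the copied pieces. Each jump contributes

$$
p_{i+L}^T\xi_{i+L}-p_i^T\xi_i=-p_i^T(v_{i+L}-v_i)+O(\delta^2).
$$

The remainders total $O(T\delta^2)$, and the connecting steps contribute $O(q\epsilon)$. The new value $J''$ therefore satisfies

$$
hJ''=hJ-\sum_{i\in\mathcal I}G_i+O(q\delta^2).
$$

This trajectory has $N-q(L-\tau)$ steps. Lemma 6 bounds $J''$ from above and $J$ from below, which yields

$$
\sum_{i\in\mathcal I}G_i\ge q\delta r^*-Cq\delta^2-C.
$$

With (7), we get $\ell(v_N)\ge r^*-C\delta-C/(T\delta)$. Finally, $1/(T\delta)\le\delta$. ∎

Lemmas 7 and 8 prove the general result.

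**Theorem 9:** Let Assumptions 2 and 3 hold, let $N_p>\tau$, and let Problem 1 be initially feasible with $|v_0|\le R$. Then it remains feasible, and every closed loop satisfies

$$
\mathrm{Av}[r]\ge r^*-\omega_{N_p-1}-C\big((h\tau)^{1/2}+(hN_p)^{-1/2}\big),
$$

where $C$ depends only on $\mu,B,R$. If $\mathbb Z$ is control invariant and $E=0$, the term $\omega_{N_p-1}$ can be omitted.

### C. Performance guarantees for the snake robot

If $\alpha$ is not small, splicing costs too much. For quickly braking joints we change the duration of a plan in a different way, by passing to continuous time $\sigma=k\Delta$.

A *path* is a Lipschitz map $\pi:[0,\Theta]\to[-1,1]^n$. Lipschitz constants are meant componentwise. The *response* to $\pi$ is the solution of

$$
\dot v=\alpha\big(-K_\pi v+F(\pi,\dot\pi)e_1\big),\qquad v(0)=v_0,\qquad K_\pi:=K(s(\pi)).
$$

*Lemma 10:* Let $\gamma=0$.

(i) The linear interpolant of the joint distances of an admissible trajectory is a 1-Lipschitz path, and its response satisfies $|v(k\Delta)-v_k|\le C\Delta$.

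(ii) Let $z_0$ be a departure state, and let $\pi$ be a 1-Lipschitz path on $[0,\Theta]$ with response $v$ and $|\pi_i(0)-\phi_{0,i}|\le\eta$ for all $i$. Then some admissible trajectory from $(z_0,v_0)$ with $\lfloor\Theta/\Delta\rfloor$ steps has final velocity $v(\Theta)+O(\beta+\eta)$ and a value $J$ with

$$
\Delta\cdot J=\int_0^\Theta v_t\,d\sigma+O(\beta+\beta\Theta+\eta).
$$

*Proof:* (i) The velocity update in (2) is Euler's method for the response. Its local error is $O(h\Delta)$, and it contracts by the factor $1-\mu h$.

(ii) Extend $\pi$ constantly beyond $\Theta$ and treat each joint separately. Brake during the first $b$ steps. Put $y_k=\phi_b$ for all $k\le b+1$. Thereafter let $y_{k+1}$ be the point of $[y_k-\Delta,y_k+\Delta]$ nearest to $\pi((k+1)\Delta)$.

From time $b+1$ on, the gap $|y_k-\pi(k\Delta)|$ is nonincreasing and at most $\eta+3\beta$. Until it closes, $y$ moves monotonically at full speed. So it closes within $2/\Delta+1$ steps.

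For $k\ge b$, let $\phi_k$ be the mean of $y_{k-2b+1},\dots,y_k$, and put $w_k=(\phi_{k+1}-\phi_k)/\Delta$. Then $w_b=0$, $|w_k|\le1$ and $|w_{k+1}-w_k|\le1/b\le\nu$. The trajectory is thus admissible. Its interpolant $\pi+\zeta$ satisfies $\|\zeta(\sigma)\|\le C\beta+\eta1_{\sigma\le C}$.

Let $v+\xi$ be the response to $\pi+\zeta$, and put $\chi=\xi-\alpha F(\pi,\zeta)e_1$. Bilinearity of $F$ gives

$$
\dot\chi=-\alpha K_\pi\chi+O(\alpha\|\zeta\|).
$$

Since $K_\pi\succeq\mu I$, it follows that $\sup|\xi|\le C\sup\|\zeta\|$ and $\int|\xi|\le C\|\zeta(0)\|+C\int\|\zeta\|$. Together with (i), this proves the claim. ∎

*Lemma 11:* Let $\gamma=0$. Every optimal plan with $N\ge\tau$ steps satisfies

$$
v_{t,N}\ge r^*-C\big(\beta^{1/4}+(hN)^{-1/2}\big).
$$

*Proof:* Put $T=hN$ and $T_0=\max\{64,7\Gamma(1+\Gamma)\}\ge h\tau$. The claim is trivial if $T<T_0$ or $\beta^{-1/2}<T_0$. If $T>2\beta^{-1/2}$, replace the plan by its last $\lceil\beta^{-1/2}/h\rceil$ steps. These form an optimal plan with the same final velocity. It therefore suffices to show

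$$
v_{t,N}\ge r^*-C\theta_0,\qquad\theta_0:=T^{-1/2},\qquad\text{when }T_0\le T\le2\beta^{-1/2}.
$$

In this range, $\theta_0\le1/8$ and $\beta\le4\theta_0^4$. Moreover, $\Theta:=N\Delta=T/\alpha$ satisfies $\theta_0\Theta\ge1/C$. Let $\pi$ be the interpolant of the plan and $v$ its response. Let $|\theta|\le\theta_0$.

*Rescaling the strokes.* For each joint, define a relay $\psi(\sigma)\in\{\pm1\}$ as follows. It starts at $+1$ if $\pi(0)\ge0$ and at $-1$ otherwise. It changes sign whenever $\pi$ reaches $-\psi(1-2\theta_0)$. The relay does not depend on $\theta$, and its switches are at least $3/2$ apart.

The function

$$
\tilde\pi=\psi+(1+\theta)(\pi-\psi)
$$

takes values in $[-1,1]$. It is $(1+\theta)$-Lipschitz between switches and jumps by $2|\theta|$ at each switch.

At a switch to $+1$ at time $\sigma_0$, let $c\ge1-4\theta_0$ be the smaller one-sided limit. Replace $\tilde\pi$ by

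$$
\min\{\tilde\pi(\sigma),\ c+(1+\theta)|\sigma-\sigma_0|\}.
$$

This removes the jump. The correction is confined to one side of $\sigma_0$, where its modulus decreases monotonically from $2|\theta|$ and vanishes beyond distance $5\theta_0$. Treat switches to $-1$ symmetrically.

We obtain a $(1+\theta)$-Lipschitz path $\pi_\theta=\pi+\zeta$ with

$$
|\zeta_i|\le4|\theta|,\qquad \int\|\dot\zeta\|\le C|\theta|\Theta,\qquad\int\|\zeta-\theta(\pi-\psi)\|\le C|\theta|\theta_0\Theta.\tag{8}
$$

For either sign of $\theta$, the path $\sigma\mapsto\pi_\theta(\sigma/(1+\theta))$ is 1-Lipschitz on $[0,(1+\theta)\Theta]$.

*First-order expansion.* Write the response to this last path, evaluated at time $(1+\theta)\sigma$, as $v(\sigma)+\xi(\sigma)$. Then $\xi(0)=0$ and $\dot\xi=\alpha(-K_\pi\xi+\rho)$, where

$$
\rho=\big(K_\pi-(1+\theta)K_{\pi_\theta}\big)(v+\xi)+\big(F(\zeta,\dot\pi)+F(\pi,\dot\zeta)+F(\zeta,\dot\zeta)\big)e_1 .
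$$

Both responses are bounded, so (8) gives $\int|\rho|\le C|\theta|\Theta$. Hence $\int|\xi|\le C|\theta|\Theta$ and $|\xi(\Theta)|\le C|\theta|T$. Up to an error of $L^1$ norm $O(\theta^2\Theta)$, it follows that

$$
\rho=-\theta K_\pi v+s(\zeta)(v_n,v_t)^T+\big(F(\zeta,\dot\pi)+F(\pi,\dot\zeta)\big)e_1 .
$$

Let $p$ solve $-\dot p=\alpha(e_1-K_\pi p)$ with $p(\Theta)=0$. Then $|p|,|\dot p|\le C$ and $\int\xi_t=\int p^T\rho$. Integrating the term with $\dot\zeta$ by parts gives

$$
\int\xi_t=-\theta\int p^TK_\pi v+\mathcal L(\zeta)+O(\theta^2\Theta+|\theta|).
$$

Here $\mathcal L$ is a linear functional, independent of $\theta$, with $|\mathcal L(\zeta)|\le C\int\|\zeta\|$. Define a number $H$, also independent of $\theta$, by

$$
\Theta H=\int v_t-\int p^TK_\pi v+\mathcal L(\pi-\psi).
$$

By (8), the forward velocity of the time-scaled path has integral

$$
(1+\theta)\int(v_t+\xi_t)=\int v_t+\theta\Theta H+O(|\theta|\theta_0\Theta).
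$$

Lemma 10 now provides an admissible trajectory from $x_0$ with $\lfloor(1+\theta)N\rfloor$ steps, final velocity $v_N+O(|\theta|T+\beta)$ and value

$$
J_\theta=J+\theta NH+O\big((|\theta|\theta_0+\beta)N\big).\tag{9}
$$

Rounding errors of order one are absorbed here and below, because $\beta N\ge\Theta\ge1/C$.

*Lengthening.* Take $\theta=\theta_0^3$ and remove the steps after time $N$. Since $\theta T=\theta_0$, the removed velocities equal $v_N+O(\theta_0)$. Optimality of the plan gives

$$
J_\theta\le J+\theta N(v_{t,N}+C\theta_0)+C.
$$

By (9) and $\beta/\theta\le4\theta_0$, we obtain $H\le v_{t,N}+C\theta_0$.

*Shortening.* Take $\theta=-\theta_0$. Lemma 6 gives $J-J_\theta\ge\theta_0Nr^*-C/h$, and $1/h=\theta_0^2N$. By (9), $H\ge r^*-C\theta_0$.

The two bounds on $H$ prove the claim. ∎

To obtain a relative error bound, we show that the optimal velocity is not small. A *gait* is any periodic admissible joint trajectory.

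*Lemma 12:* Some gait has a mean value of $F$ of at least $F_0=1/(72(1+\Gamma))$. If $\gamma=0$, then $r^*\ge1/C$.

*Proof:* Let $q=\lfloor n/2\rfloor$, and let $\mathbf a,\mathbf b$ be the indicator vectors of the first and last $q$ joints. By (1),

$$
\mathbf a^TM\mathbf a=-\mathbf b^TM\mathbf b,\qquad \mathbf a^TM\mathbf b=-\mathbf b^TM\mathbf a=\frac{q^2(q+1)}{N_l}\ge\frac{n^2}{18}.
$$

Put $\phi=x\mathbf a+y\mathbf b$, and move $(x,y)$ around the boundary of $[-1,1]^2$ by eight transfers with $d=1$ and $j=n_0$. In $\sum_k\phi_k^TM(\phi_{k+1}-\phi_k)$, the diagonal terms cancel and the mixed terms give $\pm8\,\mathbf a^TM\mathbf b$. For the appropriate orientation, the mean of $F$ is at least $1/(72n_0\Delta)\ge F_0$.

Scale this gait by $\eta\in(0,1]$ and start from $v_0=0$. Then $|v_k|\le\eta^2/\mu$. Averaging the equation for $v_t$ gives $r^*\ge\eta^2F_0-\bar s\eta^3/\mu$. Choose $\eta=\min\{1,\mu F_0/(2\bar s)\}$. ∎

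We can now state the main result.

**Theorem 13:** Consider the snake with $N_l\ge3$ links. Let Assumption 1 hold, let $\alpha,\beta,\bar\gamma\le\Gamma$, let $N_p>\tau$ with $\tau$ from Lemma 4, and let Problem 1 be initially feasible. Then it remains feasible, and every closed loop satisfies

$$
\mathrm{Av}[v_t-E(u)]\ \ge\ r^*-C\big(\alpha^{1/2}+(hN_p)^{-1/2}\big).\tag{10}
$$

If $\gamma=0$, so that $r^*$ is the highest attainable average forward velocity, then

$$
\frac{\mathrm{Av}[v_t]}{r^*}\ \ge\ 1-C\Big(\min\{\alpha^{1/2},\beta^{1/4}\}+(hN_p)^{-1/2}\Big).\tag{11}
$$

The constant $C$ depends only on $\kappa$, $\bar s$ and $\Gamma$.

*Proof:* Inequality (10) follows from Theorem 9 and Lemmas 4 and 5. For $\gamma=0$, Lemmas 5, 7 and 11 give the same inequality with $\beta^{1/4}$ in place of $\alpha^{1/2}$. Take the better of the two and divide by $r^*$, using Lemma 12. ∎

*Remark 14:* We have $\min\{\alpha^{1/2},\beta^{1/4}\}\le(\alpha\beta)^{1/6}=(bT_sc_t/m)^{1/6}$. Thus the number $b$, which governs feasibility in [1], also bounds the loss in performance. Under the hypotheses of (11), the scheme becomes optimal when the braking time is short and the horizon is long, both measured against the friction time.

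### D. Dissipativity

Let $\gamma=0$. A gait with mean values $s$ and $F$ has the averaged dynamics

$$
\bar g(v)=-K(s)v+Fe_1 .
$$

Their equilibrium has forward velocity $F/(1-s^2/\kappa)$; for lateral undulation this goes back to [2]. Let $v^\circ$ be the supremum of this quantity over all gaits, and put $a_0=1-\bar s^2/\kappa$. By Lemma 12, $F_0\le v^\circ\le1/a_0$. Define

$$
S(v)=v^\circ\int_0^{|v|/v^\circ}\frac{\varrho\,d\varrho}{\max\{1+\kappa-\kappa\varrho^2,\ a_0\}} .
$$

**Theorem 15:** Let Assumption 1 hold and $\gamma=0$.

(i) For every gait and every $v\in\mathbb R^2$,

$$
\nabla S(v)^T\bar g(v)\le v^\circ-v_t-\frac{a_0}{2(1+\kappa)v^\circ}(v_t-v^\circ)^2 .
$$

(ii) Under the hypotheses of Theorem 13, $|r^*-v^\circ|\le C\alpha^{1/2}$, and every closed loop satisfies

$$
\limsup_{N\to\infty}\frac1N\sum_{k<N}(v_{t,k}-v^\circ)^2\le C\big(\alpha^{1/2}+(hN_p)^{-1/2}\big).
$$

*Proof:* (i) Scale $v$ and $F$ so that $v^\circ=1$. Write $v=(x,y)$, $a=1-s^2/\kappa$, $\Lambda_0=1+\kappa-\kappa|v|^2$ and $\Lambda=\max\{\Lambda_0,a_0\}$. Then $\nabla S=v/\Lambda$.

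By (1), reversing the order of the joints preserves $s$ and changes the sign of $F$. Hence $|F|\le a$. For $x\ge0$, this gives

$$
v^T\bar g\le Q:=-x^2+2sxy-\kappa y^2+ax.
$$

Expanding verifies the two identities

$$
\begin{aligned}
Q&=(1-x)\Lambda_0-(1+\kappa+\kappa x)(1-x)^2-\kappa x(y-s/\kappa)^2,\\
Q&=(1-x)a-a(1-x)^2-\kappa(y-sx/\kappa)^2 .
\end{aligned}
$$

Use the first if $x\le1$ or $\Lambda=\Lambda_0$, and the second otherwise. In both cases,

$$
v^T\bar g\le(1-x)\Lambda-a_0(1-x)^2 .
$$

For $x<0$, apply this estimate to $(-v,-F)$ and use $\Lambda\ge a_0$:

$$
v^T\bar g\le(1+x)\Lambda-a_0(1+x)^2\le(1-x)\Lambda-a_0(1+x^2)\le(1-x)\Lambda-\tfrac{a_0}2(1-x)^2 .
$$

Dividing by $\Lambda\le1+\kappa$ proves (i).

(ii) We may assume $\epsilon=h\tau\le1$. Put $L=\lceil\epsilon^{1/2}/h\rceil$ and $\delta=hL\le C\alpha^{1/2}$. An $L$-step piece of an infinite admissible trajectory that starts at a time $i\ge\tau$ can be closed to a gait in $\tau$ steps. This changes its mean values by $O(\tau/L)=O(\delta)$. For that gait,

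$$
v_{i+L}-v_i=\delta\bar g(v_i)+O(\delta^2).
$$

Since $\nabla S$ is Lipschitz on the ball, (i) gives

$$
S(v_{i+L})-S(v_i)\le h\sum_{k=i}^{i+L-1}\Big(v^\circ-v_{t,k}-\tfrac1C(v_{t,k}-v^\circ)^2+C\delta\Big).\tag{12}
$$

Summing over consecutive pieces yields $r^*\le v^\circ+C\delta$.

Conversely, choose a gait with $F+v^\circ s^2/\kappa\ge v^\circ-\delta$. Its mean values are the averages, over all starting phases, of the mean values of its $L$-step pieces. The left-hand side is convex in $(s,F)$, so some piece satisfies the same inequality. Close this piece to a gait of period $L+\tau$. The equilibrium $v_e$ of its averaged dynamics has forward velocity at least $v^\circ-C\delta$.

One lap started at $v_e$ changes the velocity by $O(\delta^2)$, and the lap map contracts by a factor of at most $e^{-\mu\delta}$. The velocity therefore stays within $C\delta$ of $v_e$ forever, and $r^*\ge v^\circ-C\delta$.

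Finally, sum (12) along the closed loop and insert (10). ∎

## V. Sharpness Example

The following example adapts the waiting effect found in [5] to systems of the form (3). It is not a snake robot.

*Proposition 16:* For every $h=1/q^2$ with an integer $q\ge2$, there is a system satisfying Assumptions 2 and 3 with $\tau=2$, $E=0$, control invariant $\mathbb Z$, and $\mu,B,R$ independent of $h$, which has the following property. For every sufficiently large $N_p$, there is an initial state from which the closed loop satisfies

$$
\mathrm{Av}[r]\le r^*-\sqrt h/50 .
$$

*Proof:* Put $y_j=(1-h)^j$, and let $j^*$ be the largest $j$ with $y_j\ge1/3$. Put $P=j^*+q+2$ and $\eta=1/(50q)$.

The state $z$ moves on a graph with cycle nodes $\mathsf C_i$ and waiting nodes $\mathsf W_i$ (indices modulo $P$), a sprint node $\mathsf S$ and a hub $\mathsf H$. The edges are

$$
\mathsf C_i\to\mathsf C_{i+1},\quad \mathsf C_0\to\mathsf S,\quad\mathsf S\to\mathsf S,\quad\mathsf W_i\to\mathsf W_i,\quad\mathsf W_i\to\mathsf C_i,
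$$

together with edges from $\mathsf H$ to every node and from every node to $\mathsf H$. The input selects the next node, and an invalid selection leads to $\mathsf H$.

Let $\ell(v)=v_1+v_2$ and $g(v,z)=-\operatorname{diag}(1,2-h)v+d(z)$, with

$$
d(\mathsf C_i)=(1,0),\quad d(\mathsf W_i)=(1-\eta,0),\quad d(\mathsf S)=\big(0,\tfrac34(2-h)\big),\quad d(\mathsf H)=0 .
$$

The assumptions hold with $\mu=1$, $R=2$ and $B=6$. Staying on the cycle shows that $r^*\ge1$.

The objective is additive over the visited nodes. A node visited with $j$ steps to go contributes:

- $a_j=1-y_j$ on the cycle,
- $(1-\eta)a_j$ at a waiting node,
- $b_j=\frac34(1-y_j^2)$ at $\mathsf S$,
- $0$ at $\mathsf H$.

Since $b_j-a_j=\frac14(1-y_j)(3y_j-1)$, the cycle is best for $j>j^*$ and $\mathsf S$ is best for $j\le j^*$. Call the total shortfall from $\max\{a_j,b_j\}$ over $j<N_p$ the regret of a plan.

Let $N_p\ge P$ and start at $\mathsf W_i$ with $i\equiv-N_p \pmod P$. A plan that waits $q$ steps and then follows the cycle can enter $\mathsf S$ exactly at $j=j^*$. Its regret is at most $q\eta=1/50$.

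Now consider a plan that leaves $\mathsf W_i$ at once, and look at the steps with $y_j\le2/3$. There are three cases.

- The plan visits $\mathsf H$ during these steps. Its regret is at least $1/3$.
- It stays on the cycle. Some step has $y_j\in[1/2,2/3]$, so its regret is at least $1/16$.
- It enters $\mathsf S$ without visiting $\mathsf H$. By the choice of $i$, it enters at some $j\ge j^*+q$. Its regret is at least
$$
\sum_{j=j^*+1}^{j^*+q}(a_j-b_j)\ge\frac16\sum_{k=0}^{q-1}\big(1-(1-h)^k\big)\ge\frac{hq(q-1)}{24}\ge\frac1{48}.
$$

Every optimal plan therefore waits in its first step. The closed loop stays at $\mathsf W_i$ forever, with average reward $1-\eta=1-\sqrt h/50$. ∎

## VI. Conclusion

For the simplified snake model with contracting velocity dynamics and bounded time-scale ratios, the scheme of [1] approaches the globally optimal average velocity when the horizon is long and either $\alpha$ or $\beta$ is small. It needs no knowledge of the optimal gait and no modification of the controller. For small $\alpha$, the result includes an energy penalty and belongs to a general theorem whose square-root rate in the time-scale ratio is sharp. The averaged snake dynamics are dissipative with an explicit storage function.

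The bounds are asymptotic and do not certify the simulation in [1], where $\alpha\approx0.48$, $\beta\approx1.05$ and $N_p=20<\tau$. They also do not cover local solutions of Problem 1. It remains open whether the snake's loss tends to zero with the horizon when $\alpha$ and $\beta$ are both fixed.
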